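# Structuring Causal Trees from Corrupted Data: Size-Independent Error for Regular Trees with Discernible Causes

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*A causal tree explains the dependencies among n observed variables, its leaves, by hidden variables placed at its internal nodes. Pearl showed how to recover such a tree from exact correlations and asked for a sound and efficient procedure when the data are only approximately tree-structured. This paper gives one for trees and forests that meet two conditions. They must be regular: the link matrices have entries and determinants bounded away from zero. Their hidden causes must be discernible: each leaves a trace of fixed strength on the leaves below it, taken together. The variables take any fixed number of values. The topology is unknown, and its depth and degrees are unrestricted.*

*We first show that, under these conditions, the leaves retain a fixed share of the information about all the link strengths, so that belief propagation can be used to correct an approximate model. We then alternate correction with structuring. Given $O(\varepsilon^{-2}n\log(n/\varepsilon))$ cases, of which an adversary has replaced a fraction $\varepsilon$ below a fixed constant, the procedure finds the exact topology in polynomial time. It also finds the joint distribution of all variables, hidden ones included, to within $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ in total variation. Neither the tolerated fraction nor the error depends on n.*

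## 1. Introduction

A causal model is never exactly true. Some cases are misrecorded, some arise from mechanisms that the model omits, and the independencies it asserts hold only approximately. A method of discovering hidden causes is therefore useful only if a small departure from the model produces a small error in the result. Pearl [19] ended his study of causal trees on this point. His reconstruction procedure needs exact correlations, two-valued variables and a distribution that is exactly tree-decomposable, and he left open whether approximate causal modeling can be made both sound and efficient.

Two obstacles appear as the tree grows. The first is *depth*. The correlation between distant leaves may be as small as a negative power of $n$, so changing one case in a hundred can reverse it. The second is *accumulation*. Even if the topology is known and each link is estimated to within $\varepsilon$, the joint distribution may be wrong by $\varepsilon\sqrt n$. A sound procedure must ensure that the errors on all the links together are not much larger than the flaw in the data.

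Later work has dealt with these matters separately. When the data come exactly from a tree, polynomial-time methods exist for two-valued variables [8] and for nonsingular links [17]. For arbitrary symmetric two-valued trees of unknown topology, Choo et al. [6] use about $n^{14}/\varepsilon^6$ cases. Depth has been overcome, for uncorrupted data and particular families of links, by estimating the hidden variables as the tree is built [9, 15, 18]. Zhang and Tan [22] recover Gaussian latent trees when the number of corruptions is about the square root of the sample size. Accumulation has been overcome for independent variables and for stars with a two-valued center [10], for fully observed networks of known structure [5], and for fully observed, weakly coupled Ising models [11]. We know of no earlier polynomial-time method that tolerates a constant fraction of corruption, with error independent of $n$, when hidden variables lie at unbounded depth.

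### 1.1. Causal trees and discernible causes

A *causal forest* is a distribution $P$ that is Markov with respect to a forest $T$. Each node $u$ carries a variable $x_u$ with $q\ge2$ values. The $n$ nodes with at most one neighbor are the *leaves*, and their joint value $X$ is observed. All other nodes are *hidden* and have at least three neighbors. The *channel* from $x_u$ to a variable $Y$ is the matrix with entries $P(Y=y\mid x_u=i)$. We write $d$ for total variation distance.

**Definition 1.1.** $P$ is *$\kappa$-regular* if every value of every variable has probability at least $\kappa$ and, for each ordered pair of adjacent nodes, the channel from one to the other has entries at least $\kappa$ and determinant at least $\kappa$ in absolute value.

**Definition 1.2.** $P$ is *$\gamma$-discernible* if every tree that has hidden nodes can be rooted at one of them so that the following holds. For each other hidden node $v$, the channel $E_v$ from $x_v$ to the set of all leaves below $v$ satisfies

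$$\|wE_v\|_1\ge\gamma\|w\|_1\quad\text{for all row vectors } w\in\mathbb R^q .$$

For two-valued variables this says that someone who knew the model could tell the two values of each cause apart, with a fixed advantage, by examining all its consequences. No single consequence need be informative.

Regular stars and hidden Markov chains are discernible, as is any regular tree in which every hidden node has a leaf within a bounded distance below it. A more instructive example is a complete binary tree of symmetric two-valued variables with correlation 0.8 on each link. Its most distant leaves have correlation about $n^{-0.64}$. Yet it is $\gamma$-discernible with $\gamma$ independent of $n$, because $2(0.8)^2>1$ [13]. For asymmetric links, causes can remain discernible even when the corresponding eigenvalue condition fails [16]. Definition 1.2 includes these cases.

### 1.2. Outline and summary of results

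An *$\varepsilon$-corrupted sample* is obtained by drawing $N$ independent cases of $X$, called the *clean* cases, and letting an adversary inspect them and replace any $\varepsilon N$ or fewer. Put $\bar\varepsilon=\varepsilon\sqrt{\log(1/\varepsilon)}$.

**Theorem 1.3.** *For every $q\ge2$ and $\kappa,\gamma\in(0,1)$ there are constants $\varepsilon_0,C>0$ and a randomized procedure with the following property. Let $P$ be a $\kappa$-regular, $\gamma$-discernible causal forest with $n$ leaves, let $0<\varepsilon\le\varepsilon_0$ and $0<\beta<1$, and let*

$$N\ge C\varepsilon^{-2}\big(n\log(n/\varepsilon)+\log(1/\beta)\big).$$

*Given $\varepsilon$ and an $\varepsilon$-corrupted sample of size $N$, the procedure runs in time polynomial in $N$. With probability at least $1-\beta$ it returns a causal forest $\hat P$ that has the topology of $P$ and, after the values of the hidden variables are renamed, satisfies*

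$$d(\hat P,P)\le C\bar\varepsilon .$$

*The same holds if the sample is drawn from any distribution within $\varepsilon/2$ of the leaf distribution of $P$.*

The last sentence answers Pearl's question for this class of trees. It follows from the rest by coupling the two distributions, since the coupled samples differ in more than $\varepsilon N$ cases with probability at most $e^{-\varepsilon^2N/2}$. The rate $\bar\varepsilon$ is the best known in polynomial time even for a forest without links, and statistical-query lower bounds for independent variables indicate that it cannot be improved [12].

Section 2 treats accumulation. It shows that a model within a fixed distance of the truth can be brought to within $O(\bar\varepsilon)$ of it, whatever its size. Section 3 treats depth. It joins fragments one at a time and corrects after each step, so that propagation in the corrected fragments reveals the next hidden cause. Section 3.6 shows that, for two-valued variables, the topology cannot be recovered robustly without discernibility.

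## 2. Propagation and Correction

### 2.1. Probes and scores

In this section the topology is known. Each tree is rooted, at a hidden node if it has one, and $T_v$ denotes $v$ together with its descendants. A *model* $\theta$ lists the root distributions and the conditional matrices $\theta_e$ of the links $e=(u,v)$, where $u$ is the parent. Its distribution is $P_\theta$. Unmarked norms are Euclidean norms for arrays and operator norms for matrices acting on them.

A *probe* is a function of the leaves with values in $\{1,\dots,m\}$, where $m\ge q$ is fixed.

**Definition 2.1.** A model is *$\sigma$-probed* if:

(a) all root probabilities are at least $\sigma$, and the joint table of each link has all entries and singular values at least $\sigma$;

(b) for each link $(u,v)$ there is a probe, depending only on the leaves of $T_v$, whose channel from $x_u$ has all $q$ singular values at least $\sigma$.

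Within this section, $c$ and $C$ denote positive constants that depend only on $q,m,\sigma$ and may change from line to line.

A *direction* is an array $a$ of the same format as $\theta$ whose rows sum to zero. Regard a root distribution as a one-row matrix on a link from a dummy parent, and define

$$L_a=\sum_{e=(u,v)}\frac{a_e(x_u,x_v)}{\theta_e(x_u,x_v)},\qquad \langle a,s(X)\rangle=E_\theta[L_a\mid X].$$

The direction $s(X)$ is the *score* of the case $X$. It involves only the joint beliefs of adjacent variables, so one run of the propagation scheme of [19] computes it. It is also the gradient of $\log P_\theta(X)$. Hence, for any function $f$ of the leaves,

$$\frac{d}{dt}\Big|_{t=0}E_{\theta+ta}f=E_\theta[f\langle a,s\rangle]. \tag{1}$$

**Lemma 2.2.** *Let all entries of $\theta$ be at least $\sigma/2$. Then*

$$E_\theta\exp\langle a,s\rangle\le\exp(C\|a\|^2). \tag{2}$$

*If $\theta^*=\theta+\Delta$ is another model and $r=\|\Delta\|\le1$, then $d(P_\theta,P_{\theta^*})\le Cr$, and the ratio $\ell=P_{\theta^*}(X)/P_\theta(X)$ satisfies*

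$$E_\theta(\ell-1)^2\le Cr^2,\qquad E_\theta(\ell-1-\langle\Delta,s\rangle)^2\le Cr^4. \tag{3}$$

*Proof.* Order the links from the roots outward. Under $P_\theta$ the terms of $L_a$ are martingale differences bounded by $2\|a_e\|/\sigma$. Hoeffding's lemma gives (2) with $L_a$ in place of $\langle a,s\rangle$, and Jensen's inequality gives (2) itself.

Let $\xi_1,\xi_2,\dots$ be the terms of $L_\Delta$, and put $\Lambda_k=\prod_{j\le k}(1+\xi_j)$. The full product $\Lambda$ is the ratio of the two complete distributions. We have $E_\theta\Lambda_k=1$ and $E_\theta\Lambda_k^2\le\exp(4r^2/\sigma^2)$, so $E_\theta(\Lambda_k-1)^2\le Cr^2$. This bounds $d$. Moreover,

$$\Lambda-1-L_\Delta=\sum_k\xi_k(\Lambda_{k-1}-1)$$

is a sum of orthogonal terms, and its second moment is at most $Cr^4$. Conditioning on $X$ gives (3). ∎

### 2.2. The information retained by the leaves

The matrix $I(\theta)=E_\theta[ss^{\mathsf T}]$ measures how strongly the leaves respond to a change in the model. One might fear that changes made at different depths could nearly cancel. Clancy, Lyu and Roch [7] excluded this for symmetric two-valued trees whose links are sufficiently strong. The next theorem excludes it for every probed model.

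**Theorem 2.3.** *If $\theta$ is $\sigma$-probed, then $E_\theta\langle a,s\rangle^2\ge c\|a\|^2$ for every direction $a$.*

We shall build, for each link, a statistic that responds to that link and is insensitive to the quality of the probes around it. This is the classical device of orthogonality to nuisance parameters [3]. On a tree it has a further effect: statistics belonging to different links are, with few exceptions, exactly uncorrelated, even when they use the same leaves.

*Proof.* Scores of different trees are independent and have mean zero, so we consider one tree. If it has no hidden node, then $\langle a,s\rangle=L_a$, whose variance is at least $\sigma\|a\|^2$. Otherwise the root has at least three children, and every other hidden node has at least two.

*Four probes around a link.* Order the children of each node cyclically, and let $v^+$ be the sibling that follows $v$. For $e=(u,v)$, let $w_1,w_2$ be two children of $v$, and let $w_3=v^+$. Let $w_4=v^{++}$ if $u$ has at least three children, and $w_4=u^+$ otherwise. Let $Y_k$ be the probe on $T_{w_k}$ supplied by Definition 2.1(b). If $v$ is a leaf, omit $w_1,w_2$ and put $Y_1=Y_2=x_v$. The joint table of the four probes is

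$$\Phi(J,W)=\sum_{i,j}J(i,j)\,W_1(j,\cdot)\otimes W_2(j,\cdot)\otimes W_3(i,\cdot)\otimes W_4(i,\cdot), \tag{4}$$

where $J$ is the table of $(x_u,x_v)$, and the channels $W_k$ have singular values at least $\sigma^2$.

Consider the differential $d\Phi$ on variations $(J',W')$ in which $J'$ is arbitrary and each $W_k'$ has zero row sums. Appendix A shows that it is injective, with a left inverse of norm at most $C$. Let $M'(J')$ be the derivative, in direction $J'$, of the matrix obtained by normalizing the rows of $J$. There is then a function $f_e(Y_1,\dots,Y_4)$ with

$$|f_e|\le C\|a_e\|,\qquad \langle f_e,d\Phi(J',W')\rangle=\langle a_e,M'(J')\rangle . \tag{5}$$

The form (4) persists under $\theta+ta$. By (1), therefore,

$$E_\theta[f_e\langle a,s\rangle]=\|a_e\|^2. \tag{6}$$

Apply the same construction to one link at the root, with the row sums of $J$ in place of its normalized rows. This gives a function $f_0$ satisfying $|f_0|\le C\|a_0\|$ and (6) for the root component $a_0$ of $a$.

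*Conditional means.* In (5), vary one row of one channel by moving mass between two of its entries. The right side vanishes. Hence the mean of $f_e$ given $x_u$, with $Y_3$ held at a fixed value, does not depend on that value, and likewise for $Y_4$. The same is true of the mean given $x_v$, with $Y_1$ or $Y_2$ held fixed. Next, let $J'$ rescale one row of $J$. The right side vanishes again, so $E[f_e\mid x_u]=0$. By the Markov property we obtain:

(A) $f_e$ has mean zero given all variables outside $T_v\cup T_{w_3}$.

(B) $f_e$ has mean zero given the variables of $T_{w_3}$, and also given those of $T_{w_4}$.

(C) For $k=1,2$, the mean of $f_e$ given the variables of $T_v\setminus T_{w_k}$ is a function of $x_v$.

*Orthogonality.* Let $H(e)$ consist of $v,w_1,\dots,w_4$, together with $u$ if $u$ has exactly two children. Each of these sets has at most six members, and each node belongs to at most eight of them. We claim that $E[f_ef_{e'}]=0$ whenever $H(e)\cap H(e')=\varnothing$.

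Use primes for the nodes attached to $e'$, and assume that $v'$ is at least as deep as $v$. The function $f_e$ depends only on $U=T_v\cup T_{w_3}\cup T_{w_4}$. Define $U'$ similarly.

Suppose first that $u'\notin U$. Its children $v'$ and $w_3'$ differ from $v,w_3,w_4$, so they lie outside $U$. They are also too deep to be proper ancestors of these three nodes. Thus $U$ is disjoint from $T_{v'}\cup T_{w_3'}$, and (A) for $e'$ proves the claim.

Suppose next that $u'\in T_b$, where $b\in\{v,w_3,w_4\}$. Then $U'\subseteq T_b$. The only possible exception is that $u'=b$ has exactly two children, and that would put $b$ in $H(e')$. If $b\ne v$, the claim follows from (B).

It remains to treat $b=v$. Here $U'$ misses $T_{w_1}$ or $T_{w_2}$. Indeed, if $u'=v$, then $v',w_3',w_4'$ are children of $v$ other than $w_1,w_2$. If $u'\in T_z$ for a child $z$ of $v$, then $U'\subseteq T_z\cup T_{w_4'}$, where $w_4'$ is either in $T_z$ or a child of $v$ other than $w_1,w_2$. By (C), we may therefore replace $f_e$ in $E[f_ef_{e'}]$ by a function of $x_v$. The expectation then vanishes by (A) for $e'$.

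*Conclusion.* Each $f_e$ is correlated with at most 48 of the link statistics. Hence $f=f_0+\sum_ef_e$ satisfies $Ef^2\le C\|a\|^2$, while $E[f\langle a,s\rangle]=\|a\|^2$ by (6). The Cauchy–Schwarz inequality completes the proof. ∎

### 2.3. A correction procedure

Suppose that the distribution of some of the leaves of $P$ is given by a $\sigma$-probed model $\theta^*$. Suppose also that we hold a model $\theta=\theta^*-\Delta$ on the same rooted forest, and a bound $r\ge\|\Delta\|$.

If $r$ is below a small constant, the two complete distributions are close by Lemma 2.2, so $\theta$ is $\sigma/2$-probed. The eigenvalues of $I=I(\theta)$ then lie between $c$ and $C$. Write $E$ for expectation under $P$ and $s$ for the score at $\theta$. From (2), (3) and the Cauchy–Schwarz inequality,

$$\|Es-I\Delta\|\le Cr^2,\qquad\|Ess^{\mathsf T}-I\|\le Cr, \tag{7}$$

and, for a constant $C_0$,

$$E\exp(\langle a,s\rangle^2/C_0)\le2\quad\text{whenever }\|a\|=1. \tag{8}$$

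The mean score thus reveals $\Delta$. To shift that mean, the adversary must inflate the second moment, which we can predict and control. This principle comes from [10], and its repeated use with improving estimates appears in [11].

Call a model a *grid model* if its entries are positive multiples of $1/\lceil n/\varepsilon\rceil$. Rounding to the grid moves a model by at most $C\varepsilon$. Appendix B shows that, with high probability, the clean cases have the following property.

**(R1)** For every grid model whose score satisfies (8), the clean averages of $s$ and $ss^{\mathsf T}$ are within $\varepsilon$ of their expectations. Moreover, if $0\le b_i\le1$ and $\sum b_i\le2\varepsilon N$, then the clean scores satisfy $\|N^{-1}\sum b_is_is_i^{\mathsf T}\|\le C\varepsilon\log(1/\varepsilon)$.

One round of correction is as follows.

*Step 1.* Simulate $N$ cases from $P_\theta$, and let $\hat I$ be their average of $ss^{\mathsf T}$. Call the simulation *accurate* if $\|\hat I-I\|\le\varepsilon$.

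*Step 2.* Compute the scores $s_i$ of the given, corrupted cases. Put $\tau=C'(r+\varepsilon\log(1/\varepsilon))$, with $C'$ a sufficiently large constant. By semidefinite programming, find weights $0\le\omega_i\le1$ such that

$$\sum_i\omega_i\ge(1-\varepsilon)N,\qquad N^{-1}\sum_i\omega_is_is_i^{\mathsf T}\preceq\hat I+\tau\,\mathrm{Id}. \tag{9}$$

*Step 3.* Replace $\theta$ by $\theta+\hat I^{-1}N^{-1}\sum_i\omega_is_i$, rounded to the grid.

**Theorem 2.4.** *There are constants $r_0,C_1>0$ such that the following holds for all sufficiently small $\varepsilon$. Assume (R1) and accurate simulations. Starting from a grid model within $r_0$ of the $\sigma$-probed model $\theta^*$, $O(\log(1/\varepsilon))$ rounds produce a grid model within $C_1\bar\varepsilon$ of $\theta^*$.*

*Proof.* By (7) and (R1), the indicator of the untouched cases satisfies (9). Now take any solution. Compared with the full clean sample, the weighted untouched cases lack a total weight of at most $2\varepsilon N$. By (R1), their contribution to the second moment is at least $I-C\tau\,\mathrm{Id}$. By (R1) and the Cauchy–Schwarz inequality, their contribution to the mean is within $C\bar\varepsilon$ of $Es$.

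It follows from (9) that the replaced cases contribute at most $C\tau$ to the second moment in any unit direction. There are at most $\varepsilon N$ of them, so their contribution to the mean has norm at most $\sqrt{C\varepsilon\tau}$. By (7), the new model has error at most

$$C\big(r^2+\sqrt{\varepsilon r}+\bar\varepsilon\big)\le r/2+C_2\bar\varepsilon ,$$

provided $r\le r_0$ with $r_0$ small. Take the right side as the next value of $r$. It stays below $r_0$ when $\varepsilon$ is small, and it falls below $3C_2\bar\varepsilon$ after $O(\log(1/\varepsilon))$ rounds. ∎

Solving (9) only to accuracy $\varepsilon$ in its normalized constraints changes nothing but the constants, so each round takes polynomial time.

## 3. Structuring Causal Trees

Theorem 2.4 needs a topology and a good starting point. We obtain both by growing the forest slowly. Joining a few accurate fragments produces only a small error, and correction removes it before the next join. Errors therefore do not compound, however deep the tree.

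Growing a forest from estimated hidden variables follows [9, 15]. An alternation of extension and local correction was used for quantum product states in [2].

From now on, constants depend only on $q,\kappa,\gamma$. The constant $\varepsilon_0$ is chosen last.

### 3.1. Correlations among hidden variables

Let $D_u$ be the diagonal matrix of the distribution of $x_u$, and let $P_{uv}$ be the joint table of $x_u,x_v$. Following [20], define

$$\rho(u,v)=|\det P_{uv}|\,(\det D_u\det D_v)^{-1/2}.$$

This quantity is multiplicative along paths and vanishes between different trees. For adjacent nodes, $\rho^2$ is the absolute product of the determinants of the two channels. A stochastic matrix with entries at least $\kappa$ has absolute determinant at most $(1-q\kappa)^{q-1}$. Hence

$$\kappa\le\rho(u,v)\le1-\kappa\quad\text{for adjacent } u,v. \tag{10}$$

For probes $Y,Z$, let $\Gamma(Y,Z)$ be the product of the $q$ largest singular values of their joint table, as in [1]. Changing the table by $\delta$ in $\ell_1$ changes $\Gamma$ by at most $q\delta$.

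If $W$ is the channel from $x_u$ to $Y$, the *strength* $S(Y|u)$ is the product of the $q$ singular values of $D_u^{1/2}W$. These values are at most 1. Thus $S(Y|u)\le1$, and every singular value of $W$ is at least $S(Y|u)$.

If $Y,x_u,x_v,Z$ form a Markov chain, where $u=v$ is allowed, the table of $Y,Z$ is $W_Y^{\mathsf T}P_{uv}W_Z$. Consequently,

$$\Gamma(Y,Z)=S(Y|u)\,\rho(u,v)\,S(Z|v). \tag{11}$$

### 3.2. Partial structures and nomenclature

Fix

$$\zeta=\frac{\gamma\kappa^2}{4q^3},\qquad m=(\lfloor1/\zeta\rfloor+1)^{q^2},\qquad \eta=\frac{\kappa^{q+2}}2\Big(\frac{\gamma\kappa}{2q\sqrt m}\Big)^{2q},$$

$$L=\lceil\kappa^{-1}\log(2/\eta)\rceil,\qquad\sigma=\min(\kappa^{q+L},\eta/2).$$

Take $r_0$ and $C_1$ from Theorem 2.4 for these values of $m$ and $\sigma$.

A *partial structure* is a subforest $F$ of $T$ that contains all the leaves and in which every hidden node has at least two neighbors. Its *landmarks* are the leaves and the nodes with at least three neighbors in $F$. The landmarks divide $F$ into paths called *segments*. Replacing each segment by a single link gives the *skeleton* of $F$. On each component, the distribution of the landmarks is Markov with respect to the skeleton.

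The procedure maintains three properties.

**(I1)** It knows the skeleton of a partial structure $F$.

**(I2)** Each segment has at most $L$ links and carries two probes, one for each side. Each probe depends only on the leaves of the component on its own side, and has strength at least $\eta/2$ at every node of the segment.

**(I3)** For each component $A$, it holds a grid model $\theta_A$ on the rooted skeleton, within $C_1\bar\varepsilon$ of the true model of $A$.

The table of the two ends of a segment has entries at least $\kappa^2$ and absolute determinant at least $\kappa^{q+L}$. So (I2) implies that the true model of every component is $\sigma$-probed.

Each segment of $A$ also supplies a *candidate probe*. This is the joint belief in the two ends of the segment, computed under $\theta_A$ from all the leaves of $A$, with each entry rounded down to a multiple of $\zeta$. The candidate of an isolated leaf is its own value. Appendix B establishes a second property of the clean cases.

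**(R2)** For any three probes, each a leaf value or a candidate of some grid model, the clean empirical table is within $\varepsilon$ of the true table in $\ell_1$.

The corrupted tables are then within $3\varepsilon$ of the true ones. Hats will denote estimates obtained from them.

### 3.3. The structuring procedure

Begin with the isolated leaves. Their rounded empirical distributions, after correction, satisfy (I3).

*Step 1. Selection.* Find candidates $Y,Z$ of different components $A,B$ with $\hat\Gamma(Y,Z)\ge\eta$. If there are none, go to Step 5.

*Step 2. Joining.* Add to $F$ the path of $T$ that connects $A$ to $B$, and compute the new skeleton. Assign $Y,Z$ to each segment made of new links. Pieces of old segments keep their probes.

*Step 3. Initialization.* Form a model for the joined component. Use the old models for unchanged segments and rough estimates for the others.

*Step 4. Correction.* Apply Theorem 2.4 to this component, and return to Step 1.

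*Step 5. Assembly.* Put the components into a single forest model one at a time, applying Theorem 2.4 after each addition.

The next subsection explains how Steps 2 and 3 are carried out. Throughout, we assume (R1), (R2) and accurate simulations.

### 3.4. Why the joins are correct

*The connecting path is short.* For small $\varepsilon_0$, a selected pair has $\Gamma(Y,Z)\ge\eta/2$. Therefore $A$ and $B$ lie in the same tree. They are disjoint subtrees of it, so a unique path connects them, meeting $A$ only at a node $y$ and $B$ only at a node $z$. By (11), $\rho(y,z)\ge\eta/2$, and by (10) the path has at most $L$ links. For every node $w$ on it, (11) gives $S(Y|w)S(Z|w)\ge\eta/2$, so both strengths are at least $\eta/2$.

The path may run through other components, which are joined as well. Wherever a new link meets an old component, the meeting node is a landmark of the enlarged forest. Each segment is therefore either a piece of an old segment or made entirely of new links. This proves that (I2) is preserved. At most $L+1$ components are joined, and only $O(L)$ segments are new or altered.

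*Correlations between landmarks can be estimated.* When a hidden node $u$ first becomes a landmark, give it the probes $Y_1,Y_2,Y_3$ from the far sides of three of its segments. They lie in distinct branches of $T$ at $u$. Give a leaf three copies of its own value, each of strength at least $\kappa^{q/2}$. In either case (11) yields the analogue of the triplet formula in [19]:

$$S(Y_1|u)^2=\frac{\Gamma(Y_1,Y_2)\,\Gamma(Y_1,Y_3)}{\Gamma(Y_2,Y_3)} .$$

All these quantities are bounded below by constants, so the three strengths are known to within $C\varepsilon$.

For distinct landmarks $u,v$, with probes $Y_i,Z_j$, form the $3\times3$ array

$$\hat\Gamma(Y_i,Z_j)\big/\big(\hat S(Y_i|u)\,\hat S(Z_j|v)\big).$$

At most one probe of $u$ lies in the branch toward $v$, and conversely. By (11), all entries outside one row and one column are within $C\varepsilon$ of $\rho(u,v)$. So is the median of the three row medians.

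*The new skeleton can be computed.* Choose old landmarks $u\in A$ and $v\in B$ with the largest estimated correlation. There are landmarks within $L$ links of $y$ and of $z$, so $\rho(u,v)\ge\rho_1:=\kappa^{2L}\eta/4$. The enlarged forest is the union of $F$ and the path from $u$ to $v$. It suffices to find how each old segment meets that path.

If a segment meets the path, each of its ends has correlation at least $\rho_1\kappa^L$ with both $u$ and $v$. Disregard the segments for which one of these four estimates is below $\rho_1\kappa^L/2$. For an end $w$ of a remaining segment, let $\tilde w$ be the nearest node on the path. Then

$$\rho(u,\tilde w)^2=\frac{\rho(u,v)\rho(u,w)}{\rho(v,w)},\qquad\rho(w,\tilde w)^2=\frac{\rho(u,w)\rho(v,w)}{\rho(u,v)} .$$

Both quantities are known with relative error $C\varepsilon$. By (10), they determine exactly the order of the nodes $\tilde w$ along the path, which of them coincide, and whether $\tilde w=w$.

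A segment with ends $w,w'$ and $\tilde w\ne\tilde w'$ shares with the path precisely the stretch from $\tilde w$ to $\tilde w'$. If $\tilde w=\tilde w'$, consider

$$\rho(w,\tilde w)\,\rho(\tilde w,w')/\rho(w,w').$$

This ratio is 1 if the segment touches the path, and at most $(1-\kappa)^2$ if it does not. All intersections are therefore determined, and (I1) is preserved.

*Rough estimates are available.* The table of the three probes of a hidden landmark is

$$\sum_i\pi(i)\,W_1(i,\cdot)\otimes W_2(i,\cdot)\otimes W_3(i,\cdot). \tag{12}$$

If $\pi$ is positive and the stochastic matrices $W_k$ have rank $q$, this table determines $\pi,W_1,W_2,W_3$ up to a common permutation of the $q$ values [4, 14].

Our parameters lie in a compact set that does not depend on $n$: the entries of $\pi$ are at least $\kappa$, and the singular values of each $W_k$ are at least $\eta/2$. Hence, for each $\delta>0$, there is $\delta'>0$ such that two members of this set whose tables agree to within $\delta'$ themselves agree to within $\delta$, up to permutation. For small $\varepsilon_0$, a search of a fixed finite net therefore finds the parameters to within any prescribed constant $\delta$. Do this once, when the landmark appears, and name its values accordingly from then on.

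For adjacent landmarks $u,v$, choose probes $Y$ of $u$ and $Z$ of $v$ that point away from each other. Their table is $W_Y^{\mathsf T}P_{uv}W_Z$. Multiplying by pseudoinverses of the estimated channels gives $P_{uv}$ to within $C(\delta+\varepsilon)$. Root the joined skeleton, at a hidden landmark if there is one. Use these estimates for its root distribution and for its $O(L)$ new or altered segments.

*Old estimates survive a change of root.* The unchanged segments of an old component $A$ are now directed away from the node of $A$ nearest to the new root. The same directions result from rooting $A$ at an old landmark, namely that node or an end of the segment containing it. Use the conditional matrices that $P_{\theta_A}$ assigns under this rooting.

To bound their error, consider the relative entropy of the true distribution on the skeleton of $A$ with respect to $P_{\theta_A}$. It does not depend on the root. By the chain rule under the old rooting and (I3), it is at most $C\bar\varepsilon^2$. By the chain rule under the new rooting and Pinsker's inequality, it is at least $\kappa/2$ times the sum of the squared errors of the new conditional matrices.

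Only a bounded number of components are joined, so the initial model, rounded to the grid, has error at most $C(\delta+\bar\varepsilon)$. Choose $\delta$, and then $\varepsilon_0$, so that this is at most $r_0$. Step 4 now restores (I3) with the same constant $C_1$ as before.

### 3.5. Why the procedure finds the whole forest

We show that Step 1 succeeds whenever $F\ne T$. If a tree consisting of two leaves is missing from $F$, its leaves have $\Gamma\ge\kappa^{q+1}\ge2\eta$, and they pass the test.

Otherwise, root the trees as in Definition 1.2, and take a lowest hidden node $p$ whose subtree is not contained in $F$. The subtrees of all its children are contained in $F$. Two of the children, say $v$ and $v'$, lie in different components $A$ and $B$, since otherwise $F$ would contain every link from $p$ to a child. The connecting path runs from $y\in\{v,p\}$ to $z\in\{v',p\}$.

The inverse of a link matrix has entries at most $1/\kappa$ in absolute value, and $A$ contains all the leaves below $v$. Hence the channel $V$ from $x_y$ to the leaves $X_A$ of $A$ satisfies

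$$\|wV\|_1\ge(\gamma\kappa/q)\|w\|_1 . \tag{13}$$

We claim that some candidate $Y$ of $A$ retains half of this bound. This is clear if $A$ is an isolated leaf. Otherwise take the candidate of a segment containing $y$, and let $W$ be its channel from $x_y$.

Let $G$ be the pair of variables at the ends of the segment. Given $G$, the variable $x_y$ is independent of $X_A$. Let $R$ be the true distribution of $(x_y,G,X_A)$, and put

$$\hat R=P(x_y\mid G)\,P_{\theta_A}(G,X_A).$$

By (I3) and Lemma 2.2, $d(R,\hat R)\le C\bar\varepsilon$. For $h(i)=w(i)/P(x_y=i)$ we have

$$\|wV\|_1=E_R\big|E_R[h(x_y)\mid X_A]\big|,\qquad\|wW\|_1=E_R\big|E_R[h(x_y)\mid Y]\big| .$$

Replacing $R$ by $\hat R$ changes each right side by at most $C\bar\varepsilon\|h\|_\infty$. Under $\hat R$, the belief in $G$ varies by at most $q^2\zeta$ in $\ell_1$ among cases with the same value of $Y$. So under $\hat R$ the two right sides differ by at most $q^2\zeta\|h\|_\infty$. Since $\|h\|_\infty\le\|w\|_1/\kappa$, inequality (13) gives

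$$\|wW\|_1\ge\Big(\frac{\gamma\kappa}q-\frac{q^2\zeta+C\bar\varepsilon}{\kappa}\Big)\|w\|_1\ge\frac{\gamma\kappa}{2q}\|w\|_1 ,$$

as claimed.

The singular values of $W$ are therefore at least $\gamma\kappa/(2q\sqrt m)$. The same holds for a candidate $Z$ of $B$. As $|\det P_{yz}|\ge\kappa^{q+2}$, identity (11) gives $\Gamma(Y,Z)\ge2\eta$, and this pair passes the test.

Each join reduces the number of components, so $F=T$ after at most $n-1$ joins. The components are now independent, and every union of them is described by a $\sigma$-probed forest model. Each addition in Step 5 produces an error of at most $2C_1\bar\varepsilon\le r_0$, which correction returns to $C_1\bar\varepsilon$. By Lemma 2.2, the final model satisfies $d(\hat P,P)\le C\bar\varepsilon$.

There are $O(n\log(1/\varepsilon))$ rounds of correction in all, and every other operation takes polynomial time. Together with Appendix B, this proves Theorem 1.3. ∎

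### 3.6. Stability and the need for discernibility

Pearl proved that the distribution of the leaves determines the tree. For our class, this uniqueness is stable, with a constant that does not depend on the size of the tree.

**Corollary 3.1.** *There are $c,C>0$, depending only on $q,\kappa,\gamma$, with the following property. If two $\kappa$-regular, $\gamma$-discernible forests have leaf distributions at distance $t\le c$, then they have the same topology. After hidden values are renamed, their complete distributions are at distance at most $Ct$.*

*Proof.* Run the procedure on a sample from one of the forests, with $\varepsilon$ a small constant and $c=\varepsilon/2$. With positive probability the analysis above applies to both forests at once. So they have the same topology, and on a common rooting they are $\sigma$-probed models $\theta$ and $\theta+\Delta$ with $r=\|\Delta\|\le2C_1\bar\varepsilon$.

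By Theorem 2.3 and (2), $\langle\Delta,s\rangle$ has second moment at least $c'r^2$ and fourth moment at most $Cr^4$. Hölder's inequality gives $E_\theta|\langle\Delta,s\rangle|\ge c''r$. By (3), $2t=E_\theta|\ell-1|\ge c''r-Cr^2\ge c''r/2$. Lemma 2.2 completes the proof. ∎

For two-valued variables there is a converse. It rests on the coupling argument familiar from lower bounds in phylogeny [18].

**Theorem 3.2.** *Let $q=2$ and $\gamma<\kappa/3$. If $P$ is $\kappa$-regular but not $\gamma$-discernible, then some $\kappa^3$-regular forest with a different topology has a leaf distribution within $12\gamma/\kappa$ of that of $P$.*

*Proof.* Root an offending tree at any hidden node. Let $t_v$ be the distance between the two rows of $E_v$. Write $w=w_0+b(1,0)$, where $w_0$ has zero sum. Then $|b|\le\|wE_v\|_1$ and $t_v\|w_0\|_1\le2\|wE_v\|_1$, so $\|wE_v\|_1\ge t_v\|w\|_1/3$. Some hidden node $v$ other than the root therefore has $t_v<3\gamma$.

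Every child $u$ of $v$ has $t_u\le t_v/\kappa<1$, so it is hidden. Take children $u,u'$ of $v$ and a child $z$ of $u$. Exchange the subtrees $T_{u'}$ and $T_z$, together with their incoming link matrices. This changes the topology, since there are leaves outside $T_v$. By Bayes' rule the result is $\kappa^3$-regular.

In either forest, redraw the leaves of these two subtrees independently, as if their parents had taken the first value. Both forests then give the same leaf distribution, and each has moved by at most $t_v+t_u\le6\gamma/\kappa$. ∎

Thus, among regular two-valued trees, a fixed level of discernibility is both sufficient and necessary for the topology to withstand a fixed level of corruption.

### 3.7. Conclusions and open questions

For regular trees with discernible causes, approximate causal modeling can be both sound and efficient. The variables may have more than two values, the probabilities need only be sampled, and the distribution need only be near a tree. Propagation enters in two ways. It supplies the scores by which a fragment is corrected, and it supplies the probes by which the corrected fragment finds its neighbors.

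The method has limitations. Its constants depend on $q$, $\kappa$ and $\gamma$, and some were obtained by compactness, so we make no claim about their practical size. It does not cover nearly deterministic or singular links. Finally, Theorem 3.2 concerns the topology and not the distribution. When causes fade with depth, the true tree cannot be found, but another tree may fit the data almost as well. Whether such a tree can be found efficiently for all regular two-valued models, with error independent of $n$, is not settled here.

## Appendix A. Inverting the Four-Probe Table

Suppose that $d\Phi(J',W')=0$ in (4), where $J$ is positive and nonsingular, each $W_k$ is stochastic of rank $q$, and each $W_k'$ has zero row sums.

Let $z$ be a column vector with $W_1z=0$. Contracting the first index with $z$ leaves

$$\sum_{i,j}J(i,j)\,(W_1'z)(j)\;W_2(j,\cdot)\otimes W_3(i,\cdot)\otimes W_4(i,\cdot)=0 .$$

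The tensors in this sum are linearly independent, so $W_1'z=0$. Thus $W_1'=B_1W_1$ for a $q\times q$ matrix $B_1$, and the rows of $B_1$ sum to zero. In the same way, $W_k'=B_kW_k$ for every $k$.

Now apply a right inverse of $W_k$ to the $k$th index, for each $k$. The entry with indices $(j,j',i,i)$, where $j\ne j'$, reads

$$J(i,j')\,B_1(j',j)+J(i,j)\,B_2(j,j')=0 .$$

This holds for all $i$, and the columns of $J$ are independent. Hence the off-diagonal entries of $B_1$ and $B_2$ vanish. Their rows sum to zero, so $B_1=B_2=0$. Using the rows of $J$ gives $B_3=B_4=0$. The entry $(j,j,i,i)$ then reads $J'(i,j)=0$.

So $d\Phi$ is injective. Its least singular value is continuous in $(J,W)$. The parameters that occur in Theorem 2.3 lie in a compact set, determined by $q,m,\sigma$, on which the assumptions above hold. This singular value is therefore bounded below by a positive constant.

## Appendix B. Conditions on the Sample

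A forest on at most $n$ leaves, with hidden degrees at least three, has fewer than $2n$ nodes. Counting leaf sets, rooted topologies and entries, there are $\exp(O(n\log(n/\varepsilon)))$ grid models. The same bound holds for triples of probes in (R2). We take union bounds over these entire families, so it does not matter how the procedure or the adversary selects among them.

For one triple of probes, Hoeffding's inequality bounds the probability that (R2) fails by $C\exp(-c\varepsilon^2N)$.

For (R1), fix a grid model satisfying (8). The space of directions has dimension $O(n)$, so its unit sphere has a $1/4$-net of size $e^{O(n)}$. On this net, linear and quadratic forms attain at least half their norms. For a fixed unit $a$, condition (8) makes $\langle a,s\rangle$ and $\langle a,s\rangle^2$ subexponential with constant parameters. Bernstein's inequality [21] then bounds the probability that either average deviates by $\varepsilon/2$ by $C\exp(-c\varepsilon^2N)$. Hence the first assertion of (R1) fails with probability at most $\exp(Cn-c\varepsilon^2N)$.

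For the second assertion it suffices to consider indicators of sets $K$ of $k=\lceil2\varepsilon N\rceil$ cases. By (8) and Markov's inequality,

$$\Pr\Big[\sum_{i\in K}\langle a,s_i\rangle^2>t\Big]\le2^ke^{-t/C_0}.$$

There are at most $(eN/k)^k$ such sets. With $t=C\varepsilon N\log(1/\varepsilon)$, a union bound over the sets and the net gives failure probability at most $\exp(Cn-\varepsilon N)$.

Finally, each simulation uses fresh cases. By (2) and the same net argument, it is inaccurate with probability at most $\exp(Cn-c\varepsilon^2N)$, given that nothing has failed earlier.

For the sample size in Theorem 1.3, with $C$ sufficiently large, all these probabilities, together with the coupling probability in Section 1.2, sum to at most $\beta$.

## REFERENCES

1. Anandkumar, A., Chaudhuri, K., Hsu, D., Kakade, S.M., Song, L. and Zhang, T., Spectral methods for learning multivariate latent tree structure, arXiv:1107.1283, 2011.
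2. Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R. and Tang, E., Learning the closest product state, arXiv:2411.04283, 2024.
3. Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A., *Efficient and Adaptive Estimation for Semiparametric Models* (Johns Hopkins University Press, Baltimore, MD, 1993).
4. Chang, J.T., Full reconstruction of Markov models on evolutionary trees: Identifiability and consistency, *Math. Biosci.* **137** (1996) 51–73.
5. Cheng, Y., Diakonikolas, I., Kane, D.M. and Stewart, A., Robust learning of fixed-structure Bayesian networks, in: *Advances in Neural Information Processing Systems* (2018).
6. Choo, D., Dagan, Y., Daskalakis, C. and Kandiros, A.V., Learning and testing latent-tree Ising models efficiently, arXiv:2211.13291, 2022.
7. Clancy, D., Lyu, H. and Roch, S., Likelihood landscape of binary latent model on a tree, preprint, 2025.
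8. Cryan, M., Goldberg, L.A. and Goldberg, P.W., Evolutionary trees can be learned in polynomial time in the two-state general Markov model, *SIAM J. Comput.* **31** (2001) 375–397.
9. Daskalakis, C., Mossel, E. and Roch, S., Evolutionary trees and the Ising model on the Bethe lattice: A proof of Steel's conjecture, *Probab. Theory Related Fields* **149** (2011) 149–189.
10. Diakonikolas, I., Kamath, G., Kane, D.M., Li, J., Moitra, A. and Stewart, A., Robust estimators in high dimensions without the computational intractability, *SIAM J. Comput.* **48** (2019) 742–864.
11. Diakonikolas, I., Kane, D.M., Stewart, A. and Sun, Y., Outlier-robust learning of Ising models under Dobrushin's condition, in: *Proceedings Conference on Learning Theory* (2021).
12. Diakonikolas, I., Kane, D.M. and Sun, Y., Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models, in: *Proceedings Conference on Learning Theory* (2022).
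13. Evans, W., Kenyon, C., Peres, Y. and Schulman, L.J., Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* **10** (2000) 410–433.
14. Kruskal, J.B., Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics, *Linear Algebra Appl.* **18** (1977) 95–138.
15. Mihaescu, R., Hill, C. and Rao, S., Fast phylogeny reconstruction through learning of ancestral sequences, arXiv:0812.1587, 2008.
16. Mossel, E., Reconstruction on trees: Beating the second eigenvalue, *Ann. Appl. Probab.* **11** (2001) 285–300.
17. Mossel, E. and Roch, S., Learning nonsingular phylogenies and hidden Markov models, *Ann. Appl. Probab.* **16** (2006) 583–614.
18. Mossel, E., Roch, S. and Sly, A., On the inference of large phylogenies with long branches: How long is too long?, arXiv:1001.3480, 2010.
19. Pearl, J., Fusion, propagation, and structuring in belief networks, *Artificial Intelligence* **29** (1986) 241–288.
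20. Steel, M., Recovering a tree from the leaf colourations it generates under a Markov model, *Appl. Math. Lett.* **7** (2) (1994) 19–23.
21. Vershynin, R., *High-Dimensional Probability* (Cambridge University Press, Cambridge, 2018).
22. Zhang, F. and Tan, V.Y.F., Robustifying algorithms of learning latent trees with vector variables, arXiv:2106.00885, 2021.
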